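# The Price of Online Rounding in Caching with Metric Update Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based caching policies compute fractional states, which must be rounded online when files can only be stored whole. We study this problem when the cost of replacing one file by another is an arbitrary metric. The overhead of a rounding scheme is the factor by which it inflates the fractional update cost. It is known to be 1 offline, constant on hierarchically separated trees, and $O(\log N)$ on any catalog of $N$ files. We prove that the last bound is tight for schemes that preserve hit probabilities. Even in the Euclidean plane the overhead can be $\Omega(\sqrt{\log N})$. We then show that a small slack removes the dependence on both catalog and cache size. If hit probabilities may drop by $\delta$, overhead $\tilde O(\log^2(\delta^{-1}\log\Delta))$ is achievable on every metric of aspect ratio $\Delta$, whereas $\Omega(\log(1/\delta))$ is necessary. As a consequence, for fixed $\varepsilon>0$, every fractional $k$-server algorithm can be turned into a randomized algorithm with $\lceil(1+\varepsilon)k\rceil$ servers at a loss of $(\log\log k\Delta)^{2+o(1)}$.

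## 1 Introduction

Many caching policies with worst-case guarantees are designed in two stages. An online algorithm, often mirror descent, first decides what fraction of each file to store. A randomized rounding scheme then turns these fractions into probabilities of storing whole files. The second stage should preserve the service cost of the first without causing many more cache updates.

Si Salem, Neglia and Ioannidis [1] formulated the second stage as an optimal transport problem. They showed that rounding each state independently can cause linear regret once updates are charged, and that coupling consecutive states avoids this. In their model the cost of inserting a file does not depend on which file it replaces.

Often it does. A file may be obtained by patching a similar one, or a replica may be migrated from a nearby location. The natural update cost is then a metric on the catalog, as in the $k$-server problem. The standard approach embeds this metric in a random tree and rounds there, which loses a factor $O(\log N)$ [5, 6]. We ask two questions.

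1. Is this loss caused by the embedding, or is it inherent in online rounding?
2. If it is inherent, can it be avoided by giving up a small fraction of the hits or by adding a little capacity?

We answer both. First, the loss is inherent. Some catalogs force overhead $\Omega(\log N)$ on every online scheme that preserves hit probabilities, however it uses the past (Theorem 1). To our knowledge, no superconstant lower bound was known.

Second, slack reduces the loss exponentially for metrics of polynomial aspect ratio. We give an explicit scheme whose overhead is independent of the catalog and cache sizes, and is polynomial in $\log(1/\delta)$ and $\log\log\Delta$ (Theorem 2). The dependence on $\delta$ is optimal up to roughly a square.

Third, the same scheme rounds fractional $k$-server algorithms on any metric and serves every request, using a fraction $\varepsilon$ of extra servers (Corollary 3).

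Section 2 reviews earlier work and Sec. 3 defines the model. Section 4 treats exact rounding and Sec. 5 treats rounding with slack. The proofs are in the appendices.

## 2 Related work

Paschos et al. [2] introduced online gradient descent for fractional caching. Si Salem et al. [1] extended it to mirror descent and to integral caches, and Carra and Neglia [8] obtained a fast implementation under a soft capacity constraint. For uniform update costs, Anari et al. [9] and Cesari and Colomboni [10] showed that constant overhead is possible even when the integral state depends only on the current fractional state and a fixed random seed.

In competitive analysis, constant-overhead rounding is known for paging [3], weighted paging [4], and hierarchically separated trees (HSTs) [5]. Coester and Cosson [11] address its polynomial-time implementation. Türkoğlu [7] showed that fractional $k$-server algorithms can be simulated without loss on the line and the circle, but not in general.

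Bubeck et al. [12] use dynamic tree embeddings for the $k$-server problem. A recent preprint [14] matches the $\Omega(\log^2k)$ lower bound on its randomized competitive ratio [13]. These results compare an algorithm with the offline optimum. We compare it with an arbitrary given fractional trajectory.

Our lower bound uses recursive edge replacement, as do the lower bounds for online Steiner trees [16], tree embeddings [15], and $k$-server [13]. Our upper bound borrows the following tools:

- exponential clocks for correlated choices and clustering [17, 18];
- the telescoping of ball sizes across scales [6];
- greedy matrix scaling [19];
- the repair of balanced distributions on trees [5].

We use matrix scaling to limit how many cluster memberships a single moving point can disturb.

## 3 System description

**Catalog and Cache States.** The catalog $\mathcal N$ has $N$ files and a metric $d$. We normalize the smallest positive distance to 1 and write $\Delta$ for the diameter. The cache has $k$ slots. Let

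$$\mathcal X^+=\Big\{x\in\mathbb R_+^N:\sum_p x(p)=k\Big\},\qquad \mathcal X=\mathcal X^+\cap[0,1]^N,\qquad \mathcal Z=\mathcal X^+\cap\mathbb Z^N .$$

Fractional cache states lie in $\mathcal X$ and integral states lie in $\mathcal Z$.

**Update Costs.** Moving one unit of storage from $p$ to $p'$ costs $d(p,p')$. The update cost $\mathrm{UC}(x,x')$ is the minimum cost of transporting $x$ to $x'$. File-dependent insertion costs $w'_p$ correspond, up to an additive constant, to the star metric $d(p,p')=(w'_p+w'_{p'})/2$.

We allow duplicate copies in $\mathcal Z$ only for convenience. If $k\le N$, a duplicate-free cache can follow a sequence $z_t$ at an extra total cost of at most $k\Delta$. It takes an optimal matching to $z_t$ that fixes common files, and moves one matched slot to each missing file. Each such move reduces the cost of the matching by its own length.

**Online Rounding Schemes.** A trajectory $x_1,\dots,x_T$ is fixed in advance and revealed one state at a time. An online scheme outputs a random $z_t\in\mathcal Z$ from $x_1,\dots,x_t$ and its own randomness.

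**Definition 1.** A scheme is *$\delta$-faithful* if $\mathbb P(z_t(p)\ge1)\ge x_t(p)-\delta$ for every trajectory in $\mathcal X$, every $t$ and every $p$. It has *overhead* $\alpha$ if, for some $C$ independent of the trajectory and of $T$,

$$\mathbb E\sum_{t<T}\mathrm{UC}(z_t,z_{t+1})\le\alpha\sum_{t<T}\mathrm{UC}(x_t,x_{t+1})+C .$$

**Service Cost.** A request for $p$ costs $w_p(1-x_t(p))$ in the fractional cache. In the integral cache it costs $w_p$ if $z_t(p)=0$, and nothing otherwise. A $\delta$-faithful scheme therefore adds at most $\delta w_p$ per request in expectation. A 0-faithful scheme necessarily has $z_t\in\{0,1\}^N$ and $\mathbb E z_t=x_t$, which is the requirement in [1].

Rounding is free when the trajectory is known. The trajectory and its transport plans form a flow in a time-expanded network with unit node capacities. This flow is a convex combination of integral flows, and sampling one of them gives overhead 1.

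## 4 Exact Rounding

### 4.1 A Hard Trajectory

Start with one directed edge of level $L$, from a *source* to a *sink*. Replace every edge $e=(e^-,e^+)$ of level $m\ge1$ by a *gadget* on the six vertices $e^-,u_1,u_2,v_1,v_2,e^+$. The middle four vertices are new. The eight *children* of $e$ have level $m-1$ and are

$$(e^-,u_i),\qquad (u_i,v_j),\qquad (v_j,e^+),\qquad i,j\in\{1,2\}.$$

Let $V(e)$ consist of the endpoints of $e$ and of all its descendants. The catalog is the set of all vertices, so $N=2+4(8^L-1)/7\le8^L$.

Initially the source and all vertices of type $v$ are fully stored, and the others are absent. Thus $k=N/2$.

> **Algorithm 1: Push$(e,f)$**
>
> 1. If $e$ has level 0, move mass $f$ from $e^-$ to $e^+$ in one timeslot and return.
> 2. Call Push with mass $f/2$ on $(e^-,u_1)$, $(e^-,u_2)$, $(v_1,e^+)$ and $(v_2,e^+)$, in this order.
> 3. Draw a uniformly random permutation $\pi$ of $\{1,2\}$.
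> 4. Call Push with mass $f/2$ on $(u_1,v_{\pi(1)})$ and then on $(u_2,v_{\pi(2)})$.

A *round* calls Push with mass 1 on the top edge and then moves one unit from the sink back to the source. Each $u_i$ receives $f/2$ before giving it away, and each $v_j$ gives $f/2$ before receiving it. Hence all states lie in $\mathcal X$.

### 4.2 Overhead Analysis

**Theorem 1.** *Let $L\ge1$ and $\delta\le100^{-L-1}$.*

1. *In the shortest-path metric of the level-0 edges, which has $\Delta=3^L$, every $\delta$-faithful online scheme has overhead at least $L/72$.*
2. *The same catalog can be placed in the Euclidean plane so that every such scheme has overhead at least $\sqrt L/800$.*

The proof is in Appendix A. After line 2 of Algorithm 1, the scheme has committed to a joint law for the extra copies at $u_1,u_2$ and the missing copies at $v_1,v_2$. It does not yet know which will cancel which, and a wrong guess forces a move comparable to the size of the gadget. The scheme pays for this at every level, while the fractional mass crosses the graph only once.

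**Corollary 1.** *The optimal overhead of 0-faithful online rounding, in the worst case over catalogs with at most $N$ files, is $\Theta(\log N)$.*

The upper bound combines two known results. Every $N$-point metric embeds in a random HST that dominates it and has expected stretch $O(\log N)$ [6]. On HSTs with a sufficiently large constant separation, there is an online rounding with exact marginals and constant overhead [5].

## 5 Rounding with Slack

### 5.1 Guarantees

**Theorem 2.** *Let $\varepsilon,\gamma\in(0,1]$ and $\mathcal L=2+\ln(1/\varepsilon)+\ln\ln(3\Delta/\gamma)$. For every metric and every $k$ there is an online scheme for trajectories in $\mathcal X^+$ such that*

$$\mathbb P(z_t(p)\ge1)\ge\min\{1,(1-\varepsilon)x_t(p)\}-\gamma\qquad\text{for all }t,p .$$

*Its overhead is $O(\mathcal L^2\log\mathcal L)$, with additive constant $O(k\Delta\mathcal L)$.*

Taking $\varepsilon=\gamma=\delta/2$ and comparing with Theorem 1 gives the following.

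**Corollary 2.** *Every catalog admits a $\delta$-faithful scheme with overhead $O(\mathcal L^2\log\mathcal L)$, where $\mathcal L=2+\ln(1/\delta)+\ln\ln(3\Delta)$. As $\delta\to0$, the optimal worst-case overhead over all $N$, $k$ and $\Delta\le2^{1/\delta}$ is $\Omega(\log\frac1\delta)$ and $O(\log^2\frac1\delta\,\log\log\frac1\delta)$.*

A fractional $k$-server algorithm answers each request $p_t$ with a state $x_t\in\mathcal X^+$ such that $x_t(p_t)\ge1$. Because Theorem 2 depends so weakly on $\gamma$, its failures can be made rare enough to repair directly.

**Corollary 3.** *Let $\varepsilon\in(0,1]$. Every online fractional $k$-server algorithm can be converted into a randomized online algorithm with $\lceil(1+\varepsilon)k\rceil$ servers that serves all requests. The overhead is $O(\mathcal L^2\log\mathcal L)$, where $\mathcal L=2+\ln(1/\varepsilon)+\ln\ln(3k\Delta)$.*

### 5.2 The Rounding Scheme

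The scheme rounds exactly on trees, but builds each tree only up to the scale at which its neighborhood is crowded. Above that scale, slots follow the fractional mass independently of one another. Concentration then ensures that each tree is likely to receive enough slots.

**Parameters.** Let $q=\lceil3/\varepsilon\rceil$, $m_0=\lceil6q\ln(2/\gamma)\rceil$, $Q=qm_0$ and $M=(q-2)m_0$. The levels are $j=0,\dots,J$, with radii $r_j=2^j$ and $J=\max\{1,\lceil\log_2\Delta\rceil\}$. Put

$$S=J+1,\qquad G_0=\lceil2SMq^3\ln(2/\gamma)\rceil,\qquad G_1=5SG_0,\qquad G=5SG_1 .$$

Then $\ln G=O(\mathcal L)$.

**Atoms.** We simulate $n=kM$ independent *atoms*. Each starts with law $x_1/k$ and follows optimal transport plans between consecutive states. Its law at time $t$ is therefore $x_t/k$.

We execute the moves of the atoms one at a time and call each a *step*. Their total length $\Lambda$ satisfies

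$$\mathbb E\Lambda=M\sum_{t<T}\mathrm{UC}(x_t,x_{t+1}).\tag{1}$$

Lemmas 1–4 hold for any fixed sequence of steps. Distances between atoms refer to their current positions.

**Sites.** A *site* is a stationary marker at a point of the catalog. Each newly opened site has a new identity. The following procedure starts with no sites, and runs initially and after every step.

> **Algorithm 2: Gather$(\rho,g)$.** Apply the first applicable rule until none applies.
>
> 1. *Assign.* In *nearest mode*, an atom is assigned to its nearest site if that site is within $5\rho$, and is unassigned otherwise. Ties are broken by age. In *sticky mode*, an atom farther than $5\rho$ from its site becomes unassigned, and an unassigned atom with a site within $4\rho$ is assigned to such a site.
> 2. *Close.* Remove a site with fewer than $g$ assigned atoms, and unassign them.
> 3. *Open.* If an atom has at least $5Sg$ atoms within $\rho$ and no site within $4\rho$, open a site at its position and assign those atoms to it.

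The *gap* of an atom is its distance to its site, or $5\rho$ if it is unassigned.

**Lemma 1.** *Gather terminates after each step. Closings increase the sum of the gaps by at most $(\Lambda+5\rho n)/S$ in total. In sticky mode, every assignment lowers a gap by at least $\rho$, and there are at most $2(\Lambda+5\rho n)/\rho$ assignments.*

**Top Levels and Anchors.** Suppose first that $n\ge G$. For each level $j$ we run two copies of the procedure:

- Gather$(r_j,G_1)$ in nearest mode, with site set $F_j$;
- Gather$(20r_j,G_0)$ in sticky mode, with assignment $\sigma_j$.

Define

$$\psi_j(p)=\big(\min\{d(p,F_j),5r_j\}-4r_j\big)_+,\qquad \varphi(p)=\max_j\psi_j(p).$$

Draw $\theta$ once, uniformly from $[1/2,1)$. The *top level* $\tau(b)$ of atom $b$ is the largest $j\ge1$ with $\varphi(b)>\theta r_j$, or 0 if there is none. The *anchor* of $b$ is the pair $(\tau(b),\sigma_{\tau(b)}(b))$.

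If $n<G$, we instead set $\tau\equiv J$ and give all atoms one common anchor of level $J$, at an arbitrary site.

**Lemma 2.** *After every step:*

- *(a) if $\tau(b)\ge j\ge1$, fewer than $G$ atoms lie within $r_j$ of $b$;*
- *(b) the anchor of $b$ is defined, and its site is within $100r_{\tau(b)}$ of $b$;*
- *(c) if $\tau(a)\ge j+1$ and $d(a,b)\le r_j/2$, then $\tau(b)\ge j$.*

*Moreover, (d) if each change of an atom's anchor from level $i$ to level $i'$, possibly with $i=i'$, is charged $r_i+r_{i'}$, the expected total charge is $O(\Lambda+n\Delta)$.*

**Labels.** Atom $b$ is *active* at the levels $j\le\tau(b)$, and receives a label $\ell_j(b)$ at each of them. Whenever an atom is inserted at a level, it gets a new *name* and an independent clock $E_a\sim\mathrm{Exp}(1)$ for that level. Labels are names.

At level 0, $\ell_0(b)$ is the atom with the smallest clock at the position of $b$. A moving atom is deleted and reinserted.

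At level $j\ge1$, put $r=r_j/4$, $\beta=2\ln G$, $\zeta=e^{-\beta}=G^{-2}$, and

$$\kappa_{ab}=\Big(e^{-\beta\,(d(a,b)/r-1)_+}-\zeta\Big)_+ .$$

This kernel is constant up to distance $r$ and vanishes from distance $2r$ on. Active atoms have weights $\omega_a>0$. Let

$$P_{ab}=\omega_a\kappa_{ab}\omega_b,\qquad s_a=\sum_bP_{ab}.$$

A step is processed by the following operations, in order.

1. Delete, one at a time, the atoms that cease to be active.
2. If the moving atom remains active, move it. If the step is longer than $r/\beta$, do so by deleting and reinserting it.
3. Insert, one at a time, the newly active atoms.

Every insertion, including the initial ones, uses weight $1/G$. After each operation we *rebalance*: while some $s_a\notin[1/2,2]$, rescale $\omega_a$ so that $s_a=1$. Finally, set

$$\ell_j(b)=\arg\min_{a:\,\kappa_{ab}>0}\ \frac{E_a}{\kappa_{ab}\,\omega_a}.$$

This label depends on $b$ only through its position, and it lies within $r_j/2$ of $b$.

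**Lemma 3.** *Rebalancing terminates. Given $\theta$, each active atom is the level-$j$ label of at most 4 atoms in expectation. If each label change at level $j$ is charged $r_j$, the expected total charge is $O(\Lambda\log^2G\log\log G+n\Delta\log G)$.*

**Addresses and Jobs.** The *pool* of atom $b$ is the anchor of its top label $\ell_{\tau(b)}(b)$. By Lemma 2(c), the level $i$ of this pool is $\tau(b)$ or $\tau(b)+1$. The *address* of $b$ is the string

$$(\text{pool},\ell_i(b),\dots,\ell_0(b)),$$

where $\ell_i(b)$ is a dummy symbol $\star$ if $i>\tau(b)$. Two atoms have the same address exactly when they have the same position.

Prefixes of addresses form a tree rooted at the empty string. The edge above a pool of level $i$ has length $r_{i+1}$. The edge above a prefix ending at level $j$ has length $r_j$. For a vector $y$ on the leaves, let $y(v)$ be its sum below $v$, and let

$$\|y\|=\sum_{v\ne\mathrm{root}}\mathrm{len}(v)\,|y(v)|.$$

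Let $n(v)$ count the atoms below $v$. The next lemma is a discrete form of the balanced rounding of [5].

**Lemma 4.** *One can maintain integer vectors $y^1,\dots,y^Q$ such that, for every non-root node $v$,*

$$\sum_hy^h(v)=n(v),\qquad y^h(v)\in\{\lfloor n(v)/Q\rfloor,\lceil n(v)/Q\rceil\}.$$

*When an address moves a tree distance $\lambda$, the norms of the changes of these vectors sum to at most $17\lambda$.*

Draw $h$ once, uniformly from $\{1,\dots,Q\}$. Each leaf $v$ has $y^h(v)$ *jobs*, located at the position of its atoms.

**Slots.** If $n<G$, all slots belong to the unique pool. Otherwise each slot independently draws a uniformly random *home* atom and a class, once and for all.

- With probability $1-1/q$ it is *ordinary*, and belongs to the pool of its home.
- For each $j$, with probability $1/(qS)$ it is a *level-$j$ reserve*. It then belongs to the pool $(j,\sigma_j(\text{home}))$. If its home is unassigned, it belongs to no pool and sits at its home.

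In each pool, as many jobs as possible are served, each by one slot at the job's position. The remaining slots wait at the site of the pool. A served job that moves within its pool keeps its slot. The state $z_t$ records the positions of the slots after all steps of timeslot $t$.

Appendix B proves the four lemmas, Theorem 2 and Corollary 3.

## 6 Conclusions

Under metric update costs, preserving hit probabilities online costs a factor $\Theta(\log N)$ in the worst case, so tree embeddings are optimal for this task. A small loss of hits or a small increase in capacity reduces this factor to one that is nearly independent of the instance.

Three questions remain open. The first is the gap between $\log(1/\delta)$ and its square. The second is whether the dependence on $\log\log\Delta$ is necessary. The third is whether a fractional $k$-server algorithm can be rounded at constant overhead with exactly $k$ servers when only the requested point must be covered. Theorem 1 does not exclude this, because it uses the hit probabilities of all files.

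## A Exact Rounding

### A.1 A Bound for Separated Gadgets

**Lemma 5.** *Let $d$ be a metric on the catalog of Sec. 4.1 with the following two properties.*

- *Every level-0 edge has length at most $\lambda_0$.*
- *For every edge $e$ of level $m\ge1$ and every child $e'$, each gadget vertex of $e$ that is not an endpoint of $e'$ is at distance at least $c3^m$ from $V(e')$.*

*If $\delta\le100^{-L-1}$, then every $\delta$-faithful online scheme has overhead at least $cL/(24\lambda_0)$.*

*Proof.* Consider one round. Its top call takes $6^L$ timeslots, each moving mass $2^{-L}$. The source and the sink are within $3^L\lambda_0$ of each other. So the fractional cost of the round is at most $2\lambda_03^L$.

*The good event.* Call the round *good* if, at each of the $6^L+1$ times of the top call, $z\in\{0,1\}^N$ and $z(p)=x(p)$ whenever $x(p)\in\{0,1\}$.

At a fixed time, the expected number of slots that hold a duplicate or a file with $x(p)=0$ is

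$$k-\sum_{p:\,x(p)>0}\mathbb P(z(p)\ge1)\le N\delta .$$

The expected number of absent files with $x(p)=1$ is also at most $N\delta$. Therefore

$$\mathbb P(\text{not good})+\delta/2\le2N\delta(6^L+1)+\delta/2\le3\cdot48^L\delta\le2^{-L}/8.\tag{2}$$

In a good round, decompose each update optimally into *moves* from evicted files to inserted files. Call a move *$e$-crossing* if it occurs during the call on a child $e'$ of $e$ and its endpoints are not both in $V(e')$.

*Crossing moves are long.* The four new vertices of a gadget have their initial fractional values outside the call on that gadget. In a good round, the endpoints of a move are therefore gadget vertices of calls in progress.

Take an $e$-crossing move, where $e$ has level $m$. Among $e$ and its ancestors, let $\bar e$ be the lowest edge such that $V(\bar e)$ contains both endpoints. One endpoint is a gadget vertex of $\bar e$ outside its current child. The other is in that child or is another gadget vertex of $\bar e$. In either case, some child of $\bar e$ contains the second endpoint and not the first. So the move has length at least $c3^m$.

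*Crossing moves are likely.* Fix a call Push$(e,f)$. Just after line 2, put $a=z(u_1)$ and $b_j=1-z(v_j)$.

Suppose the round is good and has no $e$-crossing move. A call on a child $e'$ then changes nothing outside $V(e')$. The interior vertices of $V(e')$ have their initial values when this call starts and when it ends. So the call preserves the sum of $z$ over the two endpoints of $e'$. This has two consequences.

- The calls on $(v_1,e^+)$ and $(v_2,e^+)$ raise $z(e^+)$ by $b_1+b_2$. Hence $b_1+b_2\le1$.
- After the call on $(u_1,v_{\pi(1)})$, we have $z(u_1)=0$ and $z(v_{\pi(1)})=1$. Hence $a=b_{\pi(1)}$.

The scheme is online, so $\pi$ is independent of $(a,b_1,b_2)$. For any values with $a\ge1$, one of the two conclusions fails with probability at least $1/2$ over $\pi$. Faithfulness gives $\mathbb P(a\ge1)\ge f/2-\delta$. Since $f\ge2^{-L}$, inequality (2) shows that with probability at least $f/8$ the round is good and has an $e$-crossing move.

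*Summation.* There are $6^{L-m}$ calls of level $m$, each with $f=2^{m-L}$. A move is crossing for at most one call per level. The values $c3^m$ that do not exceed its length sum to at most $3/2$ times that length. The expected integral cost of the round is therefore at least

$$\frac23\sum_{m=1}^Lc\,3^m\cdot6^{L-m}\cdot\frac{2^{m-L}}8=\frac{cL3^L}{12}.$$

Repeating rounds makes the additive constant negligible. Dividing by $2\lambda_03^L$ proves the lemma. ∎

### A.2 Proof of Theorem 1

In the graph metric, $\lambda_0=1$. A path into $V(e')$ from a gadget vertex outside it must reach an endpoint of $e'$. It therefore crosses some level-$(m-1)$ edge from end to end, and has length at least $3^{m-1}$. Lemma 5 with $c=1/3$ proves part 1.

For part 2, identify the plane with $\mathbb C$ and let $c=1/(30\sqrt L)$. Give the top edge length $3^L$, and recursively place

$$u_{1,2}=e^-+(e^+-e^-)(\tfrac13\pm\mathrm ic),\qquad v_{1,2}=e^-+(e^+-e^-)(\tfrac23\pm\mathrm ic).$$

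The ratio of the length of a child to that of its parent lies between $1/3$ and $(1+18c^2)/3\le0.34$. Thus a level-$m$ edge has length $|e|\in[3^m,1.03\cdot3^m]$.

Each child segment lies within $c|e|$ of the segment $e$. Summing a geometric series, $V(e')$ lies within $c|e'|/0.66\le0.52c|e|$ of the segment $e'$. A gadget vertex that is not an endpoint of $e'$ is at distance at least $2c|e|/\sqrt{1+36c^2}\ge1.9c|e|$ from that segment. Its distance from $V(e')$ therefore exceeds $1.3c\,3^m$.

Perturb the points slightly to make them distinct. Lemma 5 applies with this $c$ and $\lambda_0=1.05$, and gives overhead at least $\sqrt L/800$. Rescaling the metric does not change the overhead. ∎

## B Rounding with Slack

### B.1 Proof of Lemma 1

The sum of the gaps is nonnegative and starts at $5\rho n$. Steps increase it by at most $\Lambda$ in total. A closing increases it by at most $5\rho g$.

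At an opening, at least $5Sg$ gaps drop from at least $3\rho$ to at most $\rho$. The sum therefore drops by at least $10Sg\rho$. There are no more closings than openings, so there are at most $(\Lambda+5\rho n)/(5Sg\rho)$ openings. This gives termination and the bound for closings.

A sticky assignment by rule 1 lowers a gap from $5\rho$ to at most $4\rho$. One by rule 3 lowers it by at least $2\rho$. The initial sum and all increases total at most $2(\Lambda+5\rho n)$, which bounds the number of assignments. ∎

### B.2 Proof of Lemma 2

The claims are immediate if $n<G$, so assume $n\ge G$. Then $F_J\ne\emptyset$ and $\psi_J\equiv0$. Hence $\varphi\le r_{J-1}$ and $\tau\le J-1$.

(a) We have $\psi_i(b)>r_j/2$ for some $i$. Since $\psi_i\le r_i$, this forces $i\ge j$. No site of $F_i$ is within $4r_i$ of $b$, and rule 3 does not apply. So fewer than $G$ atoms lie within $r_i\ge r_j$ of $b$.

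(b) Let $j=\tau(b)$. Then $\psi_{j+1}(b)<r_{j+1}$, so a site of $F_{j+1}$ is within $5r_{j+1}$ of $b$. That site has at least $G_1$ assigned atoms, all within $10r_{j+1}=20r_j$ of $b$. Rules 1 and 3 of the sticky run of level $j$ then ensure that $b$ is assigned. Its site is within $100r_j$.

(c) The function $\varphi$ is 1-Lipschitz, so $\varphi(b)>2\theta r_j-r_j/2\ge\theta r_j$.

(d) The value $\varphi(b)$ can increase only when $b$ moves or when one of its nearest-mode sites closes. By Lemma 1, summed over the $S$ levels, these increases total at most $2\Lambda+O(n\Delta)$ over all atoms. The total variation of the values $\varphi(b)$ is thus $O(\Lambda+n\Delta)$.

Charge $r_j$ whenever an indicator $\mathbf 1\{\tau(b)\ge j\}$ changes, and let $B$ be the total charge. If $\varphi(b)$ traverses an interval $I$ in a step, this indicator changes with probability $2\,|I\cap[r_j/2,r_j)|/r_j$. Hence $\mathbb EB=O(\Lambda+n\Delta)$. Anchor changes that alter the level cost at most $2B$.

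For the other anchor changes, consider the sum over atoms of the gap in the sticky run of the atom's top level. It starts at $O(n\Delta)$. It increases by at most $\Lambda$ through steps, $\Lambda+O(n\Delta)$ through closings, and $100B$ through changes of level. A change of site at an unchanged level $j$ involves an assignment, which lowers the sum by at least $20r_j$. This proves (d). ∎

### B.3 Proof of Lemma 3

At level 0, each atom is the label of one atom in expectation. A step has length at least 1 and changes at most three labels in expectation: one at its origin, one at its destination, and that of the moving atom. Level 0 therefore costs $O(\Lambda)$.

Now fix $\theta$ and a level $j\ge1$. The evolution of $P$ does not depend on the clocks. By Lemma 2(a) and the order of the operations, each atom present has fewer than $G$ atoms present within $4r$.

In a rebalanced state, $\omega_a\le2$, because $\kappa_{aa}\ge1/2$ and $s_a\le2$. Also $\mathbb P(\ell_j(b)=a)=P_{ab}/s_b$, and

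$$\sum_bP_{ab}/s_b\le2s_a\le4 .$$

This proves the bound of 4.

*Label changes are bounded by the variation of $P$.* Suppose the same clocks are used with nonnegative weight vectors $f$ and $f'$. An index $a$ with $f_a,f'_a>0$ wins under both with probability

$$\Big(\sum_{a'}\max\{f_{a'}/f_a,\ f'_{a'}/f'_a\}\Big)^{-1}\ge\frac{\min\{f_a,f'_a\}}{\sum_{a'}\max\{f_{a'},f'_{a'}\}}.$$

So the winners differ with probability at most $\|f-f'\|_1/\|f\|_1$. Index $P$ by names, and give absent names zero rows and columns. Every nonzero row has sum at least $1/2$. The expected number of label changes in a step is therefore at most twice the entrywise $\ell_1$ change of $P$. It remains to bound the total variation of $P$.

*Rebalancing.* Consider

$$\Psi=\tfrac12\sum_{a,b}P_{ab}-\sum_a\ln\omega_a\ \ge\ \sum_a\big(\omega_a^2/4-\ln\omega_a\big)\ \ge\ 0 .$$

We have $\partial\Psi/\partial\ln\omega_a=s_a-1$ and $\partial\ln s_a/\partial\ln\omega_a\in[1,2]$. Rescaling a row sum from $s\notin[1/2,2]$ to 1 therefore lowers $\Psi$ by at least

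$$\tfrac12(s-1-\ln s)\ge|s-1|/7\ge1/14 .$$

It changes $P$ by at most $2|s-1|$. So rebalancing terminates, and its total variation is at most 14 times the total increase of $\Psi$ caused by the other operations.

*Insertions and deletions.* Each changes $P$ by at most 4 and raises $\Psi$ by at most $2+\ln G$. Including the rebalancing it pays for, each costs $O(r_j\log G)$. Summed over levels:

- initial insertions cost $O(n\Delta\log G)$;
- changes of activity cost $O(B\log G)$, with $B$ as in Sec. B.2;
- a step of length $\lambda$ causes reinsertions only at levels with $r<\beta\lambda$, which together cost $O(\lambda\log^2G)$.

*Short steps.* Suppose atom $c$ moves a distance $\lambda\le r/\beta$. Let $\nu(s)$ count all atoms within distance $s$ of $c$ before the step.

The function $\ln(\kappa+\zeta)$ is $(\beta/r)$-Lipschitz in the distance. So $\kappa_{cb}$ changes by at most $2(\beta\lambda/r)(\kappa_{cb}+\zeta)$, and it changes only if $r/2<d(c,b)\le3r$. The changes of $P$ and $\Psi$ are therefore $O(\beta\lambda X/r)$, where

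$$X=\sum_{b:\ r/2<d(c,b)\le3r}\omega_c\omega_b(\kappa_{cb}+\zeta)\le s_c+4G\zeta\le3 .$$

Let $j_*$ be the highest level at which $c$ is active both before and after the step. At that level we use $X\le3$.

For $j<j_*$, Lemma 2(c) shows that every atom $c'$ within $r/\beta$ of $c$ is active both before and after the step. For each such $c'$ and every $b$, the numbers $\kappa_{c'b}+\zeta$ and $\kappa_{cb}+\zeta$ are within a factor $e$ of each other. Thus

$$\frac1{2\omega_{c'}}\le\sum_b\kappa_{c'b}\,\omega_b\le e\Big(\frac2{\omega_c}+2G\zeta\Big)\le\frac{3e}{\omega_c},$$

so $\omega_{c'}\ge\omega_c/(6e)$. Consequently, for every $b$,

$$3\ge\sum_{c'}\omega_b\omega_{c'}(\kappa_{c'b}+\zeta)\ge\frac{\nu(r/\beta)}{6e^2}\,\omega_b\omega_c(\kappa_{cb}+\zeta).$$

The sum $X$ has at most $\nu(3r)-\nu(r/\beta)$ terms. Since $\min\{1,y-1\}\le\log_2y$ for $y\ge1$, we obtain

$$X=O\Big(\log\frac{\nu(3r)}{\nu(r/\beta)}\Big).$$

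On the levels in question, $1\le\nu<G$. The radii double from one level to the next, so each distance lies in $O(\log\beta)$ of the intervals $[r/\beta,3r]$. The logarithms therefore sum to $O(\log\beta\log G)$.

After multiplication by $r_j=4r$, the step costs $O(\lambda\beta\log\beta\log G)$ over all levels. Summing over steps and averaging over $\theta$ proves the lemma. ∎

### B.4 Proof of Lemma 4

Let $I_v=[\lfloor n(v)/Q\rfloor,\lceil n(v)/Q\rceil]$ and

$$\Phi=\sum_h\sum_{v\ne\mathrm{root}}\mathrm{len}(v)\operatorname{dist}(y^h(v),I_v).$$

When an atom moves between leaves, apply the same unit change to $y^1$, temporarily allowing negative entries. This change has norm $\lambda$. At each affected node, the summed distance to $I_v$ becomes at most 2. So $\Phi\le2\lambda$.

While $\Phi>0$, choose a violated node $v$ with no violated ancestor. Let $h$ and $h'$ have the largest and smallest values at $v$, and put $D=y^h-y^{h'}$. Then $D(v)\ge2$. Make the following transfers.

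- Descend from $v$ to a leaf through nodes with $D>0$. At that leaf, transfer one unit from $y^h$ to $y^{h'}$.
- If the parent of $v$ is not the root, then $D\le1$ at the parent, so some sibling of $v$ has $D<0$. Descend from it to a leaf through nodes with $D<0$, and transfer one unit there in the opposite direction.

At every affected node, a unit passes from the larger value to the smaller. By convexity, no node's contribution to $\Phi$ increases. The contribution of $v$ drops by at least $\mathrm{len}(v)$.

Edge lengths halve going down, so the two vectors change by at most $8\,\mathrm{len}(v)$ in total. All repairs together therefore have norm at most $16\lambda$. The same procedure constructs the initial vectors. ∎

### B.5 Proof of Theorem 2

*Hit probabilities.* Fix $t$ and $p$. The number $Y$ of atoms at $p$ is binomial with mean $Q\mu$, where $\mu=(1-2/q)x_t(p)$.

If $\mu\ge1/2$, the Chernoff bound gives

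$$\mathbb P\big(Y<(1-1/q)Q\mu\big)\le e^{-Q/(4q^2)}\le\gamma/2 .$$

If $\mu<1/2$, then

$$\mathbb E(Y/Q-1)_+\le\mathbb E\,e^{(Y-Q)/2}\le e^{Q\mu(\sqrt e-1)-Q/2}\le e^{-Q/6}\le\gamma/2 .$$

In both cases,

$$\mathbb E\min\{1,Y/Q\}\ge\min\{1,(1-\varepsilon)x_t(p)\}-\gamma/2.\tag{3}$$

By Lemma 4, the left side of (3) is the probability that $p$ has a job.

If $n<G$, there are at most $\lceil n/Q\rceil\le k$ jobs, and all are served. Otherwise, condition on everything except the homes and classes of the slots. Consider a pool that contains $m\ge1$ atoms and whose site has $g\ge G_0$ assigned atoms in its sticky run. Its number of slots is binomial with mean

$$\bar\mu=\frac{(1-1/q)m+g/(qS)}{M}\ge2q^2\ln(2/\gamma).$$

With probability at least $1-e^{-\bar\mu/(2q^2)}\ge1-\gamma/2$, this number is at least

$$(1-1/q)\bar\mu\ge(1-2/q)m/M=m/Q .$$

The pool has at most $\lceil m/Q\rceil$ jobs, so in that event all of them are served. Together with (3), this proves the bound on hit probabilities.

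*Movement of addresses.* Let $A$ be the total tree distance traveled by the addresses.

If an atom keeps its pool, its address moves $O(r_j)$, where $j$ is the highest level whose symbol changes. This is paid for by a label change or by a change of its top level.

If its pool changes, then its top level changes, or its top label changes, or the anchor of that label changes. The first two cases are covered by Lemma 2(d) and Lemma 3. In the third case, anchors do not depend on the clocks. An atom $a$ can be a top label only at levels $\tau(a)$ and $\tau(a)-1$, so it is the top label of at most 8 atoms in expectation. Lemma 2(d) therefore applies again. For fixed atom paths, we conclude that

$$\mathbb EA=O(\Lambda\log^2G\log\log G+n\Delta\log G).\tag{4}$$

*Movement of jobs.* By Lemma 4, the changes of $y^h$ have total norm at most $17A/Q$ on average over $h$. In each step, pair the old and new jobs of each pool from the leaves upward. The tree distances of the pairs, plus $r_{i+1}$ for each unpaired job in a level-$i$ pool, sum to at most the norm of the change.

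The true distance within a pair is at most a constant times its tree distance. There are three cases.

- Jobs at the same leaf have the same position, because a moving atom gets a new level-0 name.
- Suppose the lowest common ancestor ends with a name at level $j\ge1$. The jobs are within $r_j/2$ of the old and new positions of that atom, respectively. The atom moved less than $r_j$, since it kept its name. So the true distance is at most $2r_j$, while the tree distance is at least $r_j$.
- Otherwise the common ancestor is a level-$i$ pool or its $\star$ node. Both jobs are within $101r_i$ of the site, and the tree distance is at least $r_i$.

An unpaired job appears or disappears. Restoring maximal service then moves at most one slot, by $O(r_i)$. Changes of jobs therefore cost $O(A/Q)$ in expectation.

*Movement of slots between pools.* When a slot leaves or joins a level-$i$ pool, restoring maximal service costs $O(r_i)$. The slot itself travels $O(r_i)$ for each pool involved, plus at most the distance moved by its home in that step.

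Each atom is the home of at most $1/M$ ordinary slots in expectation, independently of the addresses. Ordinary slots therefore cost $O((A+\Lambda)/M)$.

Each atom is the home of $1/(qSM)$ level-$j$ reserves in expectation. Every unassignment follows an assignment. By Lemma 1, these reserves cost $O((\Lambda+nr_j)/(SM))$, including the time they spend at unassigned homes. Over all levels this is $O((\Lambda+n\Delta)/M)$.

Finally, $Q\ge M$, $n=kM$ and $\ln G=O(\mathcal L)$. Adding these costs and using (1) and (4) gives

$$\mathbb E\sum_{t<T}\mathrm{UC}(z_t,z_{t+1})\le O(\mathcal L^2\log\mathcal L)\sum_{t<T}\mathrm{UC}(x_t,x_{t+1})+O(k\Delta\mathcal L).\qquad∎$$

### B.6 Proof of Corollary 3

Let $K=\lceil(1+\varepsilon)k\rceil\le2k$, and let $W$ be the total fractional cost. Keep a checkpoint $\tilde x$, initially $x_1$. Whenever $\mathrm{UC}(\tilde x,x_t)\ge\varepsilon/4$, set $\tilde x=x_t$ and start a new *phase*. There are at most $1+4W/\varepsilon$ phases, and the checkpoints move at most $W$ in total.

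Positive distances are at least 1. So every request in a phase belongs to

$$U=\{p:\tilde x(p)\ge1-\varepsilon/4\},$$

and $|U|\le K$.

Apply Theorem 2 to the sequence of vectors $(K/k)\tilde x$, with capacity $K$ and parameters $\varepsilon/4$ and $\gamma=\varepsilon/(K^2\Delta)$. Since $(1-\varepsilon/4)^2(1+\varepsilon)\ge1$, the output covers $U$ with probability at least $1-K\gamma$.

If it does, use it throughout the phase. Otherwise use any configuration that covers $U$, while continuing to simulate the scheme unchanged. By the triangle inequality, this replacement adds at most $2K\Delta\cdot K\gamma=2\varepsilon$ per phase in expectation, hence at most $8W+2$ in total. Moving from a prescribed initial configuration adds at most $K\Delta$. All requests are served, and Theorem 2 gives the stated overhead. ∎
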